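# Lazy Actor-Critic on the Mean-Field Class: The Price of Not Learning Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of mean-field Langevin actor-critic (Yamamoto et al., 2024) assumes that every Q-function is a two-layer network whose weight distribution lies within KL divergence $M$ of the Gaussian initialization. We determine how much feature learning this class requires, uniformly in the input dimension. For every non-constant activation allowed in that analysis, the best $N$ fixed features have worst-case relative error $\Theta(M/\log^2N)$. We also characterize the cost of the network's own lazy model by one Hermite tail of the activation. The norm needed for accuracy $\varepsilon$ is $\exp(\Theta(\sqrt{M/\varepsilon}))$ for tanh, and its exponent has an extra logarithm for sine. For rougher activations of order $\alpha$, the power of $\log N$ becomes $1+\alpha/2$, which is $3/2$ for ReLU. As a consequence, an actor-critic that never trains its first layer finds an $O(\varepsilon)$-optimal policy in time $\exp(O(\sqrt{M/\varepsilon}))$, whereas the Langevin guarantee requires time $\exp(\Omega(\varepsilon^{-2}))$.

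## 1. Introduction

The first global guarantees for neural temporal-difference (TD) learning and neural policy gradient were obtained in the lazy regime, where the features stay near their initial values (Chizat et al., 2019; Cai et al., 2019; Wang et al., 2020). They require the value functions to lie in a ball of a reproducing kernel Hilbert space (RKHS). Yamamoto et al. (2024) let the features move under mean-field Langevin dynamics. They replace the RKHS ball by a class $\mathcal F_{R,M}$ of networks with output scale $R$ and relative entropy at most $M$ from initialization.

The motivation for this change is that lazy training cannot learn features. However, the distance between $\mathcal F_{R,M}$ and the lazy model was not measured. It matters because the Langevin guarantee itself needs time exponential in $\varepsilon^{-2}$. We therefore ask:

*What does it cost to handle the mean-field value class without learning any features?*

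**Our Contributions** We answer this question with upper and lower bounds.

1. We characterize the RKHS norm that the network's own lazy model needs to approximate $\mathcal F_{R,M}$, for every bounded smooth activation (Theorem 1).
2. We show that the optimal error of $N$ arbitrary fixed features is $\Theta(RM/\log^2N)$ for all these activations. For activations of order $\alpha<2$ it is $RM/(\log N)^{1+\alpha/2}$, up to a power of $\log\log N$ (Theorem 2). For tanh and ReLU, the untrained first layer attains the upper bound.
3. We give a sample-based actor-critic with frozen features that runs in time $\exp(O(\sqrt{M/\varepsilon}))$ (Theorem 3).

The main difficulty is that a typical neuron has norm about $\sqrt D$ in dimension $D$, so approximating neurons one at a time gives no dimension-free bound. We use the entropy constraint twice. It forces the neurons with a large density ratio to have small total mass, and by Talagrand's inequality it bounds their displacement from initialization. The first fact lets us smooth these neurons cheaply. The second lets us absorb their displacement into the outer weights by a Gaussian change of measure.

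**Related Works** Entropy-constrained networks were studied by Tzen & Raginsky (2020) and Chen et al. (2020). The closest result is due to Takakura & Suzuki (2024), who consider a variant with square-integrable outer weights on $\{\pm1\}^D$. For fixed $j$ and $M\asymp D\log D$, they show that $\frac12\binom Dj$ fixed features leave a constant error. This gives a separation, but no rate in $N$ at fixed $M$. Truncating the density ratio, as in importance sampling (Chatterjee & Diaconis, 2018), gives the upper bound $O(M/\log N)$. Theorem 2 shows that this is not the true rate.

Other lower bounds for fixed features concern Barron balls, Lipschitz functions or single neurons (Barron, 1993; Yehudai & Shamir, 2019; Kamath et al., 2020; Hsu et al., 2021; Wu & Long, 2022). Shalev-Shwartz et al. (2011) and Goel et al. (2017) approximate neurons in a fixed RKHS through polynomials. Their cost is exponential in the weight norm, so it would depend on $D$ here. Our lower bound for arbitrary features adapts the pattern matrix method of Sherstov (2011) and a degree bound of Paturi (1992). The reinforcement learning step uses standard analyses of projected TD (Bhandari et al., 2018) and natural policy gradient (Even-Dar et al., 2009; Agarwal et al., 2021).

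## 2. Background

We consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$, finitely many actions $\mathcal A$, and initial state distribution $d_0$. State-action pairs $x=(s,a)$ lie in the unit ball of $\mathbb R^D$. For a policy $\pi$, let $P_\pi$ be the transition operator on pairs and let $Q_\pi=(1-\gamma)\sum_{j\ge0}\gamma^jP_\pi^jr$. Write $J_\pi=\mathbb E_{d_0\otimes\pi}Q_\pi$, and let $d_\pi$ be the normalized discounted state visitation measure. For an optimal policy $\pi^*$, the performance difference identity (Kakade & Langford, 2002) reads

$$(1-\gamma)(J_{\pi^*}-J_\pi)=\mathbb E_{s\sim d_{\pi^*}}\langle Q_\pi(s,\cdot),\ \pi^*(\cdot|s)-\pi(\cdot|s)\rangle.\tag{1}$$

**The Mean-Field Class** Let $\theta=(w,w_0,b)\in\mathbb R^{D+2}$ and $\nu=\mathcal N(0,I_{D+2})$. Let $\beta:\mathbb R\to(-1,1)$ be odd, Lipschitz and not identically zero. The class of Yamamoto et al. (2024) is

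$$\mathcal F_{R,M}=\Big\{x\mapsto R\,\mathbb E_{\theta\sim\rho}[\beta(b)\,\sigma(w\cdot x+w_0)]\ :\ \mathrm{KL}(\rho\|\nu)\le M\Big\}.$$

Throughout, $M\ge1$. Constants $c,C,\varepsilon_0,m_0,N_0$ depend only on $\sigma$ and $\beta$.

**Lazy Kernels** Freezing the first layer gives the kernel

$$K(x,x')=\mathbb E_\nu[\sigma(w\cdot x+w_0)\sigma(w\cdot x'+w_0)].$$

Linearizing $\beta(b)\sigma(w\cdot x+w_0)$ in all of $\theta$ gives the tangent kernel $K_{\rm tan}$. Let $\hat\sigma_i$ be the coefficients of $z\mapsto\sigma(\sqrt2z)$ in the orthonormal Hermite basis. The quantity that governs both kernels is

$$\tau_m=\sum_{i\ge m}2^{-i}\hat\sigma_i^2 .$$

## 3. Lazy Actor-Critic

We first fix the class of activations.

**Assumption 1** (Smooth Activation). *The function $\sigma$ is non-constant, satisfies $|\sigma|\le1$, and has a Lipschitz derivative.*

This is the assumption of Yamamoto et al. (2024), with constants excluded. Some of our results hold more generally. Write $\Delta_h\sigma(t)=\sigma(t+h)-2\sigma(t)+\sigma(t-h)$.

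**Definition 1** (Order of an Activation). A continuous non-affine $\sigma$ with $|\sigma(t)|\le1+|t|$ has *order* $\alpha\in(0,2]$ if, for some $L\ge1$:

- $\|\Delta_h\sigma\|_\infty\le Lh^\alpha$ for $0<h\le1$;
- when $\alpha<2$, also $\sup_{|t|\le L}|\Delta_h\sigma(t)|\ge h^\alpha/L$ for $0<h\le1/L$.

Assumption 1 implies order 2. ReLU has order 1.

The algorithm takes a distribution over features $\phi_\omega$ with $|\phi_\omega|\le1$, a radius $B\ge1$, and integers $N,n,T$. Before seeing data, it draws $T$ independent blocks of $N$ i.i.d. features. These never change.

### 3.1. Actor Update: Natural Policy Gradient

Start from the uniform policy $\pi_1$. In round $t$, the critic uses block $t$ to compute an estimate $\widehat Q_t$ of $Q_{\pi_t}$. Then set

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta\widehat Q_t(s,a)),\qquad \eta=\frac{1}{RB}\sqrt{\frac{2\log|\mathcal A|}{T}}.$$

The output $\widehat\pi$ is drawn uniformly from $\pi_1,\dots,\pi_T$.

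### 3.2. Critic Update: TD Learning on Frozen Features

Given $\pi$, the critic draws $n$ independent transitions $(x_j,x_j')$, with $x_j'\sim P_\pi(\cdot|x_j)$ and $x_j$ distributed as

$$\mu_\pi=(1-\gamma)\sum_{i\ge0}\gamma^i\,(d_\pi\otimes\mathrm{Unif}_{\mathcal A})P_\pi^i.$$

Each draw takes a rollout from $d_0$ of expected length $O(1/(1-\gamma))$. Let $\Phi=N^{-1/2}(\phi_{\omega_1},\dots,\phi_{\omega_N})$ and $Q_j=\mathbf q_j\cdot\Phi$. Starting from $\mathbf q_1=0$, update

$$\mathbf q_{j+1}=\Pi_{RB}\Big(\mathbf q_j-\frac{\delta_j\Phi(x_j)}{2\sqrt n}\Big),\qquad \delta_j=Q_j(x_j)-(1-\gamma)r(x_j)-\gamma Q_j(x_j'),$$

where $\Pi_{RB}$ projects onto the Euclidean ball of radius $RB$. The critic returns $\frac1n\sum_{j\le n}Q_j$.

## 4. Main Results

All upper bounds rest on one decomposition. For $k\ge1$, draw independently $\xi\sim\mathrm{Unif}[-\sqrt k,\sqrt k]$, $v\sim\mathcal N(0,2kI_D)$ and $\varphi\sim\mathrm{Unif}[0,2\pi]$. For $\omega=(\xi,v,\varphi)$, define

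$$\psi_\omega(x)=e^{-(k-\xi^2/2)(1-|x|^2)}\cos(v\cdot x+\varphi).\tag{2}$$

On the unit sphere these are the random Fourier features of Rahimi & Recht (2007).

**Lemma 1** (Decomposition of the Entropy Ball). *Let $\sigma$ have order $\alpha$ and let $k\ge1$. On the unit ball, every $f\in\mathcal F_{1,M}$ can be written as $f_1+f_2+f_3$, where*

$$f_1(x)=\mathbb E_\nu[q_1(\theta)\sigma(w\cdot x+w_0)],\qquad f_2(x)=\mathbb E[q_2(\omega)\psi_\omega(x)],$$

$$\|q_1\|_\infty\le e^k,\qquad \|q_2\|_{L^2}\le Ce^{4k},\qquad \|f_3\|_\infty\le CMk^{-1-\alpha/2}.$$

The proof is in Appendix C.1.

### 4.1. The Network's Own Lazy Model

Here inputs have unit norm, as is customary for tangent kernels. Fix either $K$ or $K_{\rm tan}$. Let $B^*(\varepsilon)$ be the infimum of all $B$ with the following property: in every dimension, every $f\in\mathcal F_{R,M}$ is uniformly within $R\varepsilon$ of a function of RKHS norm at most $RB$.

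**Theorem 1** (Price of Laziness). *Under Assumption 1, for either kernel, all $M\ge1$ and all $\varepsilon\le\varepsilon_0$,*

$$\tau_{\lfloor c\sqrt{M/\varepsilon}\rfloor}^{-1/5}\ \le\ B^*(\varepsilon)\ \le\ \tau_{\lceil C\sqrt{M/\varepsilon}\rceil}^{-1}.$$

Appendices C.2 and C.3 contain the proof. In effect, the lazy model must reach polynomial degree about $\sqrt{M/\varepsilon}$, and it pays what its activation charges for that degree. The Hermite tails computed in Appendix B give the following.

**Corollary 1.** *For tanh and the logistic sigmoid, $\log B^*(\varepsilon)\asymp\sqrt{M/\varepsilon}$. For sine, $\log B^*(\varepsilon)\asymp\sqrt{M/\varepsilon}\,\log(M/\varepsilon)$.*

### 4.2. Arbitrary Fixed Features

We next allow any $N$ features and unrestricted coefficients. As in Kamath et al. (2020), the features may be random but are chosen before the target and the input distribution. Define

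$$W_N=\sup_D\ \inf_\Phi\ \sup_{f\in\mathcal F_{R,M},\ \mu}\ \mathbb E_\Phi\,\mathrm{dist}_{L^2(\mu)}(f,\mathrm{span}\,\Phi),$$

where $\Phi$ ranges over random $N$-tuples of bounded functions and $\mu$ over probability measures on the unit ball.

This order of quantifiers suits policy evaluation, where both $f$ and $\mu$ depend on the unknown MDP. Indeed, every pair $(f,\mu)$ is the Q-function and stationary law of a one-action MDP: take $P(\cdot|x)=\mu$ and $r=(f-\gamma\mathbb E_\mu f)/(1-\gamma)$.

**Theorem 2** (Width of the Mean-Field Class). *Let $N\ge N_0$. If $\sigma$ has order 2 and $1\le M\le\log^2N$, then*

$$c\,\frac{RM}{\log^2N}\le W_N\le C\,\frac{RM}{\log^2N}.$$

*If $\sigma$ has order $\alpha<2$ and $1\le M\le\log N$, then*

$$\frac{c\,RM}{(\log N)^{1+\alpha/2}(\log\log N)^{1-\alpha/2}}\le W_N\le\frac{C\,RM}{(\log N)^{1+\alpha/2}}.$$

*The lower bounds hold already on a unit sphere of dimension $O(\log N)$.*

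The proof is in Appendix D. For comparison, under Assumption 1, sampling $N$ neurons from the target's own $\rho$ gives error at most $R/\sqrt N$. Thus $\varepsilon^{-2}$ adapted neurons do the work of $\exp(\Theta(\sqrt{M/\varepsilon}))$ fixed ones. The theorem also shows that smoothness stops helping at order 2: even an analytic activation cannot improve on $\log^{-2}N$.

**Corollary 2.** *For tanh, the logistic sigmoid and ReLU, with inputs on the unit sphere, $N$ neurons drawn from $\nu$ attain the upper bound of Theorem 2.*

In particular, no choice of fixed features beats an untrained tanh layer on this class by more than a constant factor.

### 4.3. Lazy Actor-Critic

**Assumption 2** (Realizability). *We have $|r|\le R$, and $Q_\pi\in\mathcal F_{R,M}$ for every $\pi$.*

**Assumption 3** (State Coverage). *The iterates satisfy $\|\mathrm dd_{\pi^*}/\mathrm dd_{\pi_t}\|_{L^2(d_{\pi_t})}\le\kappa$.*

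Assumption 2 omits the realizability of advantage functions that Yamamoto et al. (2024) also require. Assumption 3 is the state-marginal analogue of their Assumption 4(ii). Since $d_\pi\ge(1-\gamma)d_0$, it holds for every policy when $\|\mathrm dd_{\pi^*}/\mathrm dd_0\|_{L^2(d_0)}\le\kappa\sqrt{1-\gamma}$.

**Theorem 3** (Global Optimality with Frozen Features). *Suppose Assumptions 1–3 hold, $|\mathcal A|\ge2$ and $\varepsilon\le\varepsilon_0$. Put $m=\lceil C\sqrt{M/\varepsilon}\rceil$ and use one of two feature distributions.*

1. *For unit-norm inputs, use neurons drawn from $\nu$, and let $B_0=1/\tau_m$.*
2. *For inputs in the unit ball, use an equal mixture of these neurons and the features (2) with $k=m$, and let $B_0=Ce^{4m}$.*

*Set $B=B_0/\varepsilon$, $N=\lceil B^2\rceil$, $n=\lceil(B/\varepsilon)^4\rceil$ and $T=\lceil2(B/\varepsilon)^2\log|\mathcal A|\rceil$. Then*

$$\mathbb E\|\widehat Q_t-Q_{\pi_t}\|^2_{L^2(\mu_{\pi_t})}\le\frac{9R^2\varepsilon^2}{1-\gamma},\qquad J_{\pi^*}-\mathbb EJ_{\widehat\pi}\le\frac{6\kappa\sqrt{|\mathcal A|}\,R\varepsilon}{(1-\gamma)^2}.$$

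The proof is in Appendix E. The expected numbers of transitions and operations are

$$\exp\big(O(\sqrt{M/\varepsilon})\big)\cdot\mathrm{poly}\big(D,|\mathcal A|,(1-\gamma)^{-1}\big).$$

This holds for tanh under the first choice, and for every activation satisfying Assumption 1 under the second.

In Yamamoto et al. (2024), the inverse log-Sobolev constant at temperature $\lambda$ is bounded by $\exp(\Theta(1/\lambda))$. The critic's bound on the squared error has a bias of order $M\lambda$, and the actor's bound has a bias of order $\sqrt\lambda$. For fixed $R$ and $\gamma$, these guarantees need time $\exp(\Omega(M/\varepsilon^2))$ and $\exp(\Omega(1/\varepsilon^2))$ respectively, even with exact expectations.

This is a comparison of guarantees, and we prove no lower bound for the Langevin dynamics. Feature learning also keeps a statistical advantage, since regression over the class has polynomial sample complexity (Chen et al., 2020; Takakura & Suzuki, 2024).

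## 5. Conclusion

The mean-field value class is superpolynomially far from every fixed feature space, but the gap is only $\exp(\Theta(\sqrt{M/\varepsilon}))$. Paying this cost outright is cheaper than the running time certified for mean-field Langevin actor-critic. For activations of order $\alpha<2$ we have determined the power of $\log N$, but a factor $(\log\log N)^{1-\alpha/2}$ remains between our bounds.

## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods. *JMLR*, 22, 2021.

Aronszajn, N. Theory of reproducing kernels. *Trans. AMS*, 68, 1950.

Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.

Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

Cai, Q., Yang, Z., Lee, J., and Wang, Z. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

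Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

Chen, Z., Cao, Y., Gu, Q., and Zhang, T. A generalized neural tangent kernel analysis for two-layer neural networks. *NeurIPS*, 2020.

Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. *NeurIPS*, 2019.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Math. Oper. Res.*, 34, 2009.

Goel, S., Kanade, V., Klivans, A., and Thaler, J. Reliably learning the ReLU in polynomial time. *COLT*, 2017.

Hsu, D., Sanford, C., Servedio, R., and Vlatakis-Gkaragkounis, E. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

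Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

Paturi, R. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.

Shalev-Shwartz, S., Shamir, O., and Sridharan, K. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40, 2011.

Sherstov, A. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.

Takakura, S. and Suzuki, T. Mean-field analysis on two-layer neural networks from a kernel perspective. *ICML*, 2024.

Talagrand, M. Transportation cost for Gaussian and other product measures. *GAFA*, 6, 1996.

Tzen, B. and Raginsky, M. A mean-field theory of lazy training in two-layer neural nets. arXiv:2002.01987, 2020.

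Wang, L., Cai, Q., Yang, Z., and Wang, Z. Neural policy gradient methods: Global optimality and rates of convergence. *ICLR*, 2020.

Wu, L. and Long, J. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR*, 23, 2022.

Yamamoto, K., Oko, K., Yang, Z., and Suzuki, T. Mean field Langevin actor-critic: Faster convergence and global optimality beyond lazy learning. *ICML*, 2024.

Yehudai, G. and Shamir, O. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

## A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $\|\cdot\|_K$ for the RKHS norm. The letter $Z$ denotes a standard Gaussian scalar or vector, and $\sigma_\zeta(t)=\mathbb E\sigma(t+\zeta Z)$. By homogeneity we take $R=1$ in Appendices B–D.

## B. Additional Remarks

### B.1. The Lazy Kernels

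For unit vectors with $t=x\cdot x'$, the two pre-activations have variance 2 and correlation $(1+t)/2$. Hermite expansion (see Daniely et al., 2016) shows that both kernels have the form

$$\sum_i\gamma_i\hat\sigma_i^2\Big(\frac{1+t}2\Big)^i=\sum_jb_jt^j,\qquad b_j=\sum_{i\ge j}\gamma_i\hat\sigma_i^22^{-i}\binom ij.\tag{3}$$

Here $\gamma_i=1$ for $K$, and $\gamma_i=\mathbb E\beta'(Z)^2+i\,\mathbb E\beta(Z)^2$ for $K_{\rm tan}$. So $c\le\gamma_i\le C(1+i)$, and

$$b_j\ge c\,\tau_m\quad(j\le m),\qquad 0<\tau_m\le C2^{-m}.\tag{4}$$

Positivity holds because $\sigma$ is not a polynomial.

We now estimate $\tau_m$ for the standard activations.

*Sine.* For odd $i$ we have $\hat\sigma_i^2=e^{-2}2^i/i!$, and the even coefficients vanish. Hence $\log(1/\tau_m)\sim m\log m$.

*Tanh.* We have $\hat\sigma_i=2^{i/2}\,\mathbb E\sigma^{(i)}(\sqrt2Z)/\sqrt{i!}$ and $\sigma'(t)=\int\frac{\xi\cos(\xi t)}{2\sinh(\pi\xi/2)}\,d\xi$. For odd $i$,

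$$|\mathbb E\sigma^{(i)}(\sqrt2Z)|=\int\frac{\xi^ie^{-\xi^2}}{2\sinh(\pi\xi/2)}\,d\xi\ge i^{i/2}e^{-Ci},$$

by restricting the nonnegative integrand to $[\sqrt i,\sqrt i+1]$. Hence $\tau_m\ge e^{-Cm}$. The same argument applies to the logistic sigmoid $(1+\tanh(t/2))/2$.

*ReLU.* For even $i\ge2$ we have $\hat\sigma_i^2=((i-3)!!)^2/(\pi\,i!)\asymp i^{-5/2}$, so again $\tau_m\ge e^{-Cm}$.

Together with (4) and Theorem 1, the first two estimates prove Corollary 1.

### B.2. Ridge Functions in the Class

Gaussian convolution is injective on tempered distributions, and $\beta$ is odd and nonzero. So we can fix $b_*$ with $\bar\beta=\mathbb E\beta(b_*+Z)>0$.

**Lemma 2.** *Let $0<\zeta\le\sqrt2$ and $p\in[0,1]$. On the unit sphere, $x\mapsto p\bar\beta\,\sigma_\zeta(\mathbf m\cdot x+t_0)$ agrees with a member of $\mathcal F_{1,M}$ whenever*

$$\tfrac p2\big(|\mathbf m|^2+t_0^2+b_*^2+(D+1)\log(2/\zeta^2)\big)\le M.$$

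*Proof.* Let $\rho'=\mathcal N\big((\mathbf m,t_0),\tfrac{\zeta^2}2I\big)\otimes\mathcal N(b_*,1)$ and $\rho=(1-p)\nu+p\rho'$. The component $\nu$ contributes zero because $\beta$ is odd, and $\rho'$ gives the stated function. By convexity, $\mathrm{KL}(\rho\|\nu)\le p\,\mathrm{KL}(\rho'\|\nu)$. The Gaussian KL formula bounds this by the left-hand side above. □

## C. The Lazy Model

### C.1. Proof of Lemma 1

For every positive integer $r$,

$$\Delta_{rh}\sigma(t)=\sum_{|j|<r}(r-|j|)\,\Delta_h\sigma(t+jh).\tag{5}$$

The weights sum to $r^2$. Hence $\|\Delta_h\sigma\|_\infty\le4L(h^\alpha+h^2)$ for all $h>0$.

**Step 1: splitting by density.** Let $\rho$ represent $f$, and let $H=\{d\rho/d\nu>e^k\}$. Since $y\log y\ge-1/e$, we have $\mathbb E_\rho(\log\frac{d\rho}{d\nu})_+\le M+1/e$. Thus $\rho(H)\le2M/k$. Put $q_1=\mathbf 1_{H^c}\,\beta(b)\,d\rho/d\nu$. It remains to approximate

$$f(x)-f_1(x)=\mathbb E_\rho[\mathbf 1_H\,\beta(b)\,\sigma(w\cdot x+w_0)].$$

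By Talagrand's inequality (Appendix F), couple $\theta\sim\rho$ with $\theta^0\sim\nu$ so that $\mathbb E|\theta-\theta^0|^2\le2M$. Write $w=G+U$, where $G\sim\mathcal N(0,I_D)$ is the corresponding part of $\theta^0$. The displacement $U$ may depend on $G$. For $|x|\le1$, we have $\mathbb E(w\cdot x+w_0)^2\le12M$.

Define the random scale

$$\delta=\frac{2\max\{|U|,\sqrt k\}}{k}.$$

Then $\mathbb E\delta^2\le12M$ and $\mathbb E[\mathbf 1_H\delta^2]\le4(2M+k\rho(H))/k^2\le16M/k^2$. Since $\delta\ge k^{-1/2}$, we have $\delta^\alpha+\delta^2\le2k^{1-\alpha/2}\delta^2$. Therefore

$$\mathbb E[\mathbf 1_H(\delta^\alpha+\delta^2)]\le32Mk^{-1-\alpha/2}.\tag{6}$$

**Step 2: band-limiting each neuron.** Let $S(y)=\big(\frac{\sin(y/4)}{y/4}\big)^4$. Its Fourier transform is supported in $[-1,1]$, and $0\le1-S(y)\le|y|$. The Jackson kernel $J=\frac3{8\pi}S$ is an even probability density with variance 12. Set $\ell=e^k$ and

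$$\sigma^{[\delta]}(t)=\int\sigma(t+\delta y)J(y)\,dy,\qquad g_\delta(t)=\sigma^{[\delta]}(t)\,S(t/\ell)\,\mathbf 1\{\delta\le\ell\}.$$

Evenness of $J$ gives

$$|\sigma^{[\delta]}-\sigma|\le\tfrac12\int\|\Delta_{\delta|y|}\sigma\|_\infty J(y)\,dy\le C(\delta^\alpha+\delta^2).$$

Also $|\sigma^{[\delta]}(t)|\le1+|t|+4\delta$, so

$$|g_\delta(t)-\sigma^{[\delta]}(t)|\le(1+|t|+4\delta)(|t|+\delta)/\ell.$$

Define $f_2(x)=\mathbb E[\mathbf 1_H\beta(b)g_\delta(w\cdot x+w_0)]$ and $f_3=f-f_1-f_2$. By (6) and the second-moment bounds,

$$\|f_3\|_\infty\le CMk^{-1-\alpha/2}+CMe^{-k}\le CMk^{-1-\alpha/2}.$$

The function $g_\delta$ is continuous and $\|g_\delta\|_{L^1}\le C\ell^2$. By Fubini, its Fourier transform is an integral over $y$ of multiples of the transforms of $t\mapsto J((t-y)/\delta)S(t/\ell)$. These vanish for $|\xi|>1/\delta+1/\ell$. Since $g_\delta=0$ when $\delta>\ell$, we obtain

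$$g_\delta(t)=\int_{|\xi|\le2/\delta}\widehat g_\delta(\xi)e^{\mathrm i\xi t}\,d\xi,\qquad|\widehat g_\delta|\le Ce^{2k}.$$

On this range, $\xi^2\le k$ and $|\xi U|\le k$. Draw $\xi\sim\mathrm{Unif}[-\sqrt k,\sqrt k]$ independently. Then

$$f_2(x)=\mathbb E[Ae^{\mathrm i\xi w\cdot x}],\qquad A=2\sqrt k\,\mathbf 1_H\,\beta(b)\,\widehat g_\delta(\xi)e^{\mathrm i\xi w_0}.$$

Here $|A|\le C\sqrt ke^{2k}$, and $A=0$ unless $|\xi U|\le k$.

**Step 3: moving the displacement into the outer weight.** Put $\lambda^2=2k-\xi^2\in[k,2k]$. Draw an independent $Z\sim\mathcal N(0,I_D)$ and let

$$v=\xi G+\lambda Z,\qquad E=\exp\Big(\frac{\xi U\cdot Z}\lambda-\frac{\xi^2|U|^2}{2\lambda^2}\Big).$$

Conditionally on $\xi$, the vector $v$ has law $\mathcal N(0,2kI_D)$. So $(\xi,v)$ has the law required in (2). Integrating over $Z$ alone gives

$$\mathbb E_Z[Ee^{\mathrm iv\cdot x}]=e^{\mathrm i\xi w\cdot x}e^{-\lambda^2|x|^2/2},\qquad\mathbb E_ZE^2=e^{\xi^2|U|^2/\lambda^2}.$$

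The last quantity is at most $e^k$ whenever $A\ne0$. Hence $\widetilde A=e^{\lambda^2/2}\,\mathbb E[AE\mid\xi,v]$ satisfies $\|\widetilde A\|_{L^2}\le C\sqrt ke^{7k/2}\le Ce^{4k}$, and

$$f_2(x)=\mathbb E\big[\widetilde A\,e^{-\lambda^2(1-|x|^2)/2}e^{\mathrm iv\cdot x}\big].$$

Finally, $f_2$ is real, and $\mathrm{Re}(ze^{\mathrm iy})=2\mathbb E_\varphi[\mathrm{Re}(ze^{-\mathrm i\varphi})\cos(y+\varphi)]$ for every $z\in\mathbb C$. So $q_2=2\,\mathrm{Re}(\widetilde Ae^{-\mathrm i\varphi})$ has the required properties. □

### C.2. Proof of Theorem 1: Upper Bound

**Lemma 3.** *Let $\sigma$ have order $\alpha$ and let $m\ge m_0$. For every $f\in\mathcal F_{1,M}$ there is $g$ with $\|g\|_K\le1/\tau_m$ and $|f-g|\le CMm^{-1-\alpha/2}$ on the unit sphere. Under Assumption 1, the same holds for $K_{\rm tan}$.*

*Proof.* We use the kernel facts in Appendix F. Apply Lemma 1 with $k=m/24$. On the sphere, the features (2) have kernel $\frac12e^{2k(t-1)}=\frac12\sum_jp_jt^j$, where $p_j$ are the Poisson$(2k)$ probabilities.

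Split this kernel at degree $m$. Then $f_2=f_2'+f_2''$, where each summand has norm at most $Ce^{4k}$ for its part of the kernel. By Chernoff's bound,

$$\sum_{j>m}p_j\le e^{-m+2k(e-1)}\le e^{-20k}.$$

Hence $\|f_2''\|_\infty\le Ce^{-6k}$.

By (4) and $p_j\le1$, the low-degree part of the kernel is dominated by $C/\tau_m$ times the kernel (3). So $g=f_1+f_2'$ has norm at most

$$Ce^k+Ce^{4k}\tau_m^{-1/2}\le C2^{m/4}\tau_m^{-1/2}.$$

By (4) again, this is at most $1/\tau_m$ for $m\ge m_0$. □

Taking $\alpha=2$ and $m=\lceil C\sqrt{M/\varepsilon}\rceil$ proves the upper bound.

### C.3. Proof of Theorem 1: Lower Bound

Since $\sigma_{\sqrt2}$ is non-constant, choose $t_0$ and $h\in(0,1]$ with

$$c_0=|\sigma_{\sqrt2}(t_0+h)-\sigma_{\sqrt2}(t_0)|\in(0,2].$$

For $m\ge1$, set $\Lambda=10m/c_0$ and $F(t)=\sigma_{\sqrt2}(t_0+\Lambda t)$.

Suppose that a polynomial $P$ of degree less than $m$ is within $e\le1$ of $F$ on $[-\frac12,\frac12]$. Then $|P|\le2$ there, and Bernstein's inequality gives $|P'|\le5m$ on $[-\frac14,\frac14]$. Comparing the points $0$ and $h/\Lambda$ yields $c_0\le2e+5m/\Lambda$, so $e\ge c_0/4$.

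By duality, there is a signed measure $\chi$ on $[-\frac12,\frac12]$ of total variation 1 that annihilates these polynomials and satisfies $\int F\,d\chi\ge c_0/4$.

Lift $\chi$ to a signed measure $\tilde\chi$ on the sphere through $x=te_1+\sqrt{1-t^2}\,e_l$, with $l$ uniform on $\{2,\dots,D\}$. Two such points have inner product $tt'$ unless their indices coincide. For the kernel (3), the squared dual norm of $\tilde\chi$ therefore converges, as $D\to\infty$, to

$$\sum_jb_j\Big(\int t^jd\chi\Big)^2\le\sum_{j\ge m}b_j4^{-j}\le\sum_{i\ge m}\gamma_i\hat\sigma_i^2\Big(\frac58\Big)^i\le C\sum_{i\ge m}\hat\sigma_i^22^{-i/2}\le C\tau_m^{1/2}.$$

The last step is Cauchy–Schwarz with $\sum_i\hat\sigma_i^2\le1$.

Apply Lemma 2 with $\zeta=\sqrt2$, for which the entropy cost does not depend on $D$. It shows that $f(x)=p\bar\beta F(x_1)$ is in the class for $p=M/(C_1m^2)$, provided $p\le1$. Integrating against $\tilde\chi$ for large $D$, every $g$ of RKHS norm at most $B$ satisfies

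$$\|f-g\|_\infty\ge c_1M/m^2-CB\tau_m^{1/4}.$$

Choose $m=\lfloor\sqrt{c_1M/(2\varepsilon)}\rfloor$. For small $\varepsilon_0$, this integer is large and $p\le1$. An error of at most $\varepsilon$ then forces

$$B\ge c\,\varepsilon\,\tau_m^{-1/4}\ge c\,m^{-2}\tau_m^{-1/4}\ge\tau_m^{-1/5},$$

where we used $M\ge1$ and (4). □

## D. Arbitrary Fixed Features

### D.1. Proofs of the Upper Bound in Theorem 2 and of Corollary 2

Apply Lemma 1 with $k=\frac1{16}\log N$. Draw $\lfloor N/2\rfloor$ neurons from $\nu$ and as many features (2). At each $x$, the Monte Carlo estimates of $f_1$ and $f_2$ are unbiased with variance at most $Ce^{8k}/N$. For every $\mu$, the expected $L^2(\mu)$ error is thus at most $CN^{-1/4}+CMk^{-1-\alpha/2}$. This proves the upper bound.

For Corollary 2, Appendix B.1 gives $\tau_m\ge e^{-Cm}$. Apply Lemma 3 with $m=\lfloor c\log N\rfloor$, so that $g=\mathbb E_\nu[q\,\sigma(w\cdot x+w_0)]$ with $\|q\|_{L^2}\le N^{1/12}$. Replace $q$ by $q\mathbf 1\{|q|\le N^{5/12}\}$. By the Hölder and Markov inequalities, this changes $g$ by at most

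$$C\|q\|_{L^2}\,\nu(|q|>N^{5/12})^{1/4}\le CN^{-1/12}.$$

Monte Carlo sampling of the truncated representation adds at most $CN^{5/12-1/2}$. □

### D.2. Proof of the Lower Bound in Theorem 2

**Step 1: a scale at which $\sigma$ is not quadratic.** We find $h,\zeta\in(0,1]$ and $|t_0|\le C$ such that

$$|\Delta_h\sigma_\zeta(t_0+h/2)-\Delta_h\sigma_\zeta(t_0-h/2)|\ge c_2h^\alpha.\tag{7}$$

For $\alpha=2$, take $\zeta=1$. If the left-hand side vanished for all $t_0$ and all $h\le1$, then $\sigma_1$ would be a polynomial of degree at most two. Linear growth and the injectivity of Gaussian convolution would then make $\sigma$ affine. So (7) holds for some constant $h$.

For $\alpha<2$, we prove (7) for every small $h$, with $\zeta=\zeta_0h$. Fix an integer $r$ with $Lr^{\alpha-2}\le1/(2L)$, and let $h\le1/(rL)$. Choose $|t_1|\le L$ with $|\Delta_h\sigma(t_1)|\ge h^\alpha/L$.

By (5), a weighted average of the numbers $\Delta_h\sigma(t_1+jh)$, $|j|<r$, has modulus at most $h^\alpha/(2L)$. Two consecutive ones must therefore differ by at least $h^\alpha/(2Lr)$. Let $t_0$ be the midpoint of their arguments. Since $\|\sigma_\zeta-\sigma\|_\infty\le\frac12\mathbb E\|\Delta_{\zeta|Z|}\sigma\|_\infty\le C\zeta^\alpha$, a small constant $\zeta_0$ gives (7).

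**Step 2: a dual witness.** Let $m=\lceil3\log_2N\rceil$, and let $n$ be the least odd integer with $n-2\ge m\max\{1,704L/c_2\}$. Thus $n\asymp\log N$. When $\alpha<2$, take $h=\sqrt{(\log n)/n}$. On the odd integers in $[-n,n]$, define

$$F(t)=\sigma_\zeta(t_0+ht/2),\qquad\text{so that }|F|\le Cn.$$

Suppose that a polynomial $P$ of degree at most $m$ is within $e\le Lh^\alpha/4$ of $F$ on this grid. Then $P_2(t)=P(t+2)-2P(t)+P(t-2)$ is bounded by $2Lh^\alpha$ at the odd integers of $[-n+2,n-2]$. By (7) and Lemma 4 in Appendix F,

$$c_2h^\alpha-8e\le|P_2(1)-P_2(-1)|\le\frac{352Lh^\alpha m}{n-2}\le\frac{c_2h^\alpha}2.$$

So $F$ is at uniform distance at least $ch^\alpha$ from all such polynomials.

Let $Y$ be a sum of $n$ independent uniform signs. By duality there is a function $\Psi$ with

$$\mathbb E|\Psi(Y)|=1,\qquad\mathbb E[\Psi(Y)F(Y)]\ge ch^\alpha,\qquad\mathbb E[\Psi(Y)P(Y)]=0\quad(\deg P\le m).$$

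The Walsh coefficients of $y\mapsto\Psi(\sum_ly_l)$ satisfy $|\widehat\Psi(I)|\le1$. They vanish for $|I|\le m$, because $\mathbb E[\prod_{l\in I}y_l\mid Y]$ is a polynomial in $Y$ of degree $|I|$.

**Step 3: hiding the witness.** In dimension $D=2n$, let $\mu_0$ be uniform on the unit vectors

$$x=n^{-1/2}\sum_{l=1}^nz_l\,e_{l,i_l},\qquad z\in\{\pm1\}^n,\quad i\in\{1,2\}^n.$$

For $u\in\{\pm1\}^{2n}$, put $Y_u(x)=\sqrt n\,u\cdot x=\sum_lz_lu_{l,i_l}$. Under $\mu_0$, this has the law of $Y$. Define $F_u=F(Y_u)$, $\Psi_u=\Psi(Y_u)$, and the probability measure $\mu_u=\frac12(1+|\Psi_u|)\mu_0$.

For any function $\phi$, writing $z_I=\prod_{l\in I}z_l$,

$$\langle\phi,\Psi_u\rangle_{\mu_0}=\sum_{|I|>m}\widehat\Psi(I)\sum_{j\in\{1,2\}^I}2^{-|I|}\,\mathbb E[\phi z_I\mid i_I=j]\prod_{l\in I}u_{l,j_l}.$$

Distinct pairs $(I,j)$ give distinct monomials in $u$. For uniform $u$, Jensen's inequality and Parseval's identity therefore give

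$$\mathbb E_u\langle\phi,\Psi_u\rangle_{\mu_0}^2\le2^{-m}\sum_I\mathbb E_i\big(\mathbb E[\phi z_I\mid i]\big)^2=2^{-m}\|\phi\|_{\mu_0}^2.$$

Let $V$ be any space of dimension at most $N$, and let $\Pi_V$ be the orthogonal projection onto it in $L^2(\mu_0)$. Summing over an orthonormal basis gives $\mathbb E_u\|\Pi_V\Psi_u\|_{\mu_0}^2\le N2^{-m}\le N^{-2}$.

Let $g_u$ be the projection of $F_u$ onto $V$ in $L^2(\mu_u)$. Then $\|g_u\|_{\mu_0}\le\sqrt2\|g_u\|_{\mu_u}\le Cn$, and

$$ch^\alpha\le\langle F_u-g_u,\Psi_u\rangle_{\mu_0}+\langle g_u,\Psi_u\rangle_{\mu_0}\le2\|F_u-g_u\|_{\mu_u}+Cn\|\Pi_V\Psi_u\|_{\mu_0}.$$

Since $n/N=o(h^\alpha)$, we get $\mathbb E_u\,\mathrm{dist}_{L^2(\mu_u)}(F_u,V)\ge ch^\alpha$ for $N\ge N_0$. If $V$ is random, averaging over $V$ shows that some fixed $u$ has $\mathbb E_V\,\mathrm{dist}_{L^2(\mu_u)}(F_u,V)\ge ch^\alpha$.

**Step 4: the entropy cost.** Apply Lemma 2 with $\mathbf m=\frac h2\sqrt n\,u$. It shows that $p\bar\beta F_u$ is in the class when $p\le1$ and

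$$Cp\,\big(h^2n^2+n\log(e/\zeta)\big)\le M.$$

We may take $p=cM/n^2$ for $\alpha=2$, and $p=cM/(n\log n)$ for $\alpha<2$. In the stated ranges of $M$, both are at most 1. Thus $W_N\ge cp\,h^\alpha$, which is the claimed bound in each case. □

## E. Lazy Actor-Critic: Proof of Theorem 3

**Approximation.** Fix a round and condition on its policy $\pi$, which is independent of that round's feature block. Write $\mu=\mu_\pi$. By Lemma 3 or Lemma 1, $Q_\pi$ is uniformly within $R\varepsilon$ of $\mathbb E[q(\omega)\phi_\omega]$ for some $q$ with $\|q\|_{L^2}\le RB_0$.

Let $\mathbf q^*=N^{-1/2}(q(\omega_i))_{i\le N}$ if this vector has norm at most $RB$, and let $\mathbf q^*=0$ otherwise. By Markov's inequality, the second case has probability at most $\varepsilon^2$. Since $|Q_\pi|\le R$, the residual $z=Q_\pi-\mathbf q^*\cdot\Phi$ satisfies

$$\mathbb E\|z\|_\mu^2\le2R^2\varepsilon^2+2R^2B_0^2/N+R^2\varepsilon^2\le5R^2\varepsilon^2.$$

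**Critic.** We have $\gamma\mu P_\pi\le\mu$, so Jensen's inequality gives $\|\gamma P_\pi e\|_\mu^2\le\gamma\|e\|_\mu^2$ for every $e$. With $A=I-\gamma P_\pi$, it follows that $2\langle Ae,e\rangle_\mu\ge\|Ae\|_\mu^2+(1-\gamma)\|e\|_\mu^2$. Therefore

$$2\langle Ae,e+z\rangle_\mu\ge(1-\gamma)\|e\|_\mu^2-\|z\|_\mu^2.\tag{8}$$

Next, $|\delta_j|\le2RB$ and $|\Phi|\le1$. Expanding $|\mathbf q_{j+1}-\mathbf q^*|^2$ and telescoping gives

$$\sum_{j\le n}\delta_j\,\Phi(x_j)\cdot(\mathbf q_j-\mathbf q^*)\le2R^2B^2\sqrt n.$$

Given the features and the earlier samples, the $j$th summand has mean $\langle Ae_j,e_j+z\rangle_\mu$, where $e_j=Q_j-Q_\pi$. By (8) and convexity,

$$(1-\gamma)\,\mathbb E\|\widehat Q-Q_\pi\|_\mu^2\le5R^2\varepsilon^2+4R^2B^2/\sqrt n\le9R^2\varepsilon^2.$$

**Actor.** Since $|\widehat Q_t|\le RB$, the regret bound for exponential weights gives, at every state,

$$\frac1T\sum_{t\le T}\langle\widehat Q_t,\pi^*-\pi_t\rangle\le RB\sqrt{2\log|\mathcal A|/T}\le R\varepsilon.$$

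Let $e=Q_{\pi_t}-\widehat Q_t$. By Cauchy–Schwarz, Assumption 3 and $\mu_{\pi_t}\ge(1-\gamma)\,d_{\pi_t}\otimes\mathrm{Unif}_{\mathcal A}$,

$$\mathbb E_{d_{\pi^*}}\langle e,\pi^*-\pi_t\rangle\le\sqrt2\,\mathbb E_{d_{\pi^*}}\Big(\sum_ae(s,a)^2\Big)^{1/2}\le\kappa\sqrt{\frac{2|\mathcal A|}{1-\gamma}}\,\|e\|_{\mu_{\pi_t}}.$$

Average (1) over $t$ and take expectations. This gives

$$(1-\gamma)(J_{\pi^*}-\mathbb EJ_{\widehat\pi})\le R\varepsilon+\frac{3\sqrt2\,\kappa\sqrt{|\mathcal A|}\,R\varepsilon}{1-\gamma}.$$

The claim follows because $\kappa\ge1$. □

## F. Auxiliary Lemmas

We use the following published facts.

**Transport inequality** (Talagrand, 1996). For a standard Gaussian $\nu$ in any dimension, $W_2^2(\rho,\nu)\le2\,\mathrm{KL}(\rho\|\nu)$.

**Kernel facts** (Aronszajn, 1950).

- If $K(x,x')=\mathbb E[\phi_\omega(x)\phi_\omega(x')]$, then $\|g\|_K=\min\{\|q\|_{L^2}:g=\mathbb E[q\phi_\omega]\}$.
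- Every $g$ in the RKHS satisfies $|g(x)|\le\|g\|_KK(x,x)^{1/2}$.
- For a sum of kernels, $\|g\|^2_{K_1+K_2}=\min\{\|g_1\|_{K_1}^2+\|g_2\|_{K_2}^2:g=g_1+g_2\}$.
- If $\Lambda K_2-K_1$ is positive semidefinite, then $\|g\|_{K_2}\le\sqrt\Lambda\|g\|_{K_1}$.

**Exponential weights** (Cesa-Bianchi & Lugosi, 2006). For gains in $[-G,G]$ and step size $G^{-1}\sqrt{2\log|\mathcal A|/T}$, the regret after $T$ rounds is at most $G\sqrt{2T\log|\mathcal A|}$.

**Bernstein's inequality.** A polynomial of degree at most $m$ that is bounded by $\Gamma$ on $[-a,a]$ satisfies $|P'(t)|\le m\Gamma/\sqrt{a^2-t^2}$ for $|t|<a$.

The last lemma is a form of the argument of Paturi (1992). We include its proof.

**Lemma 4** (Discrete Bernstein Inequality). *Let $n$ be odd. If $\deg P\le m$ and $|P|\le2$ at the odd integers of $[-n,n]$, then $|P(1)-P(-1)|\le352\,m/n$.*

*Proof.* We may assume $1\le m\le n/44$, since otherwise the claim is trivial. Interpolate $P$ at $m+1$ equally spaced odd integers with spacing $2\lfloor n/m\rfloor\ge n/m$. On $[-n,n]$, this gives

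$$|P|\le2\sum_{i=0}^m\frac{(2m)^m}{i!\,(m-i)!}\le2(4e)^m.$$

Let $\widetilde P(t)=P(t)(1-t^2/n^2)^{9m}$, which has degree at most $19m$. It is bounded by 2 at the odd integers of $[-n,n]$. Since $4e(3/4)^9<1$, it is also bounded by 2 for $n/2\le|t|\le n$.

Let $\Gamma$ be the maximum of $|\widetilde P|$ on $[-n,n]$. Bernstein's inequality gives $|\widetilde P'|\le22m\Gamma/n$ on $[-n/2,n/2]$. Every point of that interval is within distance 1 of an odd integer in it or of an endpoint. Hence $\Gamma\le2+\Gamma/2$, so $\Gamma\le4$.

It follows that $|\widetilde P(1)-\widetilde P(-1)|\le176m/n$. Dividing by $(1-n^{-2})^{9m}\ge\frac12$ completes the proof. □
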